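\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\vc}{vec}

\begin{document}
\allowdisplaybreaks
\title{Bounding the duality gap of the trace ratio problem with a convex numerator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The problem (QTRP) maximizes the ratio of a convex quadratic form to $\tr(GX^TAX)$ over the Stiefel manifold, where $A$ and $G$ are positive definite. We prove that its Lagrangian dual, taken after scaling and adding a redundant constraint, exceeds the optimal value by a factor of at most an absolute constant times $\max_j a_{2j}/a_j$, where $a_1\le a_2\le\cdots$ are the eigenvalues of $A$. For a fixed sequence of eigenvalues, the factor is bounded over all dimensions, weights $G$ and convex numerators if and only if $a_{2j}/a_j$ is bounded. The main tool is an approximate matrix S-lemma with an absolute constant, for quadratic forms bounded in absolute value under two weighted spectral norm constraints. With three such constraints a logarithmic loss is unavoidable.
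\keywords{Trace ratio problem \and Stiefel manifold \and Approximate matrix S-lemma \and Lagrangian duality \and Grothendieck inequality}
\subclass{90C26 \and 90C32 \and 90C22 \and 90C46}
\end{abstract}

\section{Introduction}
We study the trace ratio problem with a convex quadratic numerator:
\begin{eqnarray*}
{\rm(QTRP)}~&\max& \frac{q(X)}{\tr(GX^TAX)}\\
&{\rm s.t.}& X^TX=I_p.
\end{eqnarray*}
Here $X\in\R^{n\times p}$, $n\ge p$, the matrices $A\in\Sy^n$ and $G\in\Sy^p$ are positive definite, and $q(X)=\vc(X)^TQ\vc(X)$ with $Q\succeq0$.

Several known problems have this form. For $q(X)=\tr(GX^TBX)$ with $B\succeq0$, it is the generalized trace ratio problem (GTRP) of Yang and Xia \cite{YX}, whose case $G=I_p$ arises in discriminant analysis \cite{ZLN}. For $q(X)=\tr(G_2X^TBX)$ with $G_2,B\succeq0$, it is the positive semidefinite case of the two-weight problem that \cite{YX} leaves for future study. For $q(X)=(\tr D^TX)^2$ and $G=I_p$, it appears in multi-view learning \cite{WZL}. For $A=I_n$ the denominator is constant, and already this case is NP-hard to approximate within some constant factor \cite{BRS}.

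Two techniques together close the duality gap of (GTRP) \cite{YX}. One adds the redundant constraint $XX^T\preceq I_n$, as in \cite{ACWY,AW}. The other divides the constraints by the denominator. For (QTRP) they lead to the dual
\begin{eqnarray*}
{\rm(D)}~&\inf& \mu\\
&{\rm s.t.}& \mu\, G\otimes A-Q+M\otimes I_n+I_p\otimes W\succeq0,\\
&& \tr M+\tr W\le0,\quad M\in\Sy^p,\quad W\succeq0.
\end{eqnarray*}
Since (QTRP) is NP-hard, we cannot expect this semidefinite program to be exact. We ask when the ratio $v({\rm D})/v({\rm QTRP})$ stays bounded.

Earlier bounds for related problems are of two kinds. For a convex quadratic objective under one spectral norm or orthogonality constraint, the noncommutative Grothendieck inequality of Pisier and Haagerup \cite{P} gives an absolute constant, see also \cite{CP,NRV}. Applying it to (QTRP) directly loses the condition number of $A$. For several constraints, the approximate S-lemma \cite{BNR} and its matrix versions \cite{JN,N,So} lose a factor that is logarithmic in the size of the problem. The obstacle is the rounding of a random sample from the relaxation. Dividing the sample by its norm costs the logarithm, while clipping its singular values can greatly increase the denominator.

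We avoid both losses. Let $a_1\le\cdots\le a_n$ and $g_1\ge\cdots\ge g_p$ be the eigenvalues of $A$ and $G$, and put
\begin{equation}\label{kappa}
\sigma=\sum_{j=1}^pa_jg_j,\qquad
\kappa=\frac1\sigma\sum_{j=1}^pa_{\min\{2j,p\}}\,g_j\ \le\ \max_{j\le p}\frac{a_{\min\{2j,p\}}}{a_j}.
\end{equation}
Theorem \ref{thGap} states that, for an absolute constant $C_0$,
\[
v({\rm QTRP})\le v({\rm D})\le C_0\,\kappa\, v({\rm QTRP}).
\]
For example, $\kappa\le2^s$ if $a_j=j^s$ with $s\ge0$. Also $\kappa=1$ if $A=S+\epsilon I_n$ with $S\succeq0$ of rank at most $n-p$, as in regularized discriminant analysis with few samples. Both statements hold for every $G$, and the second for every $\epsilon>0$. Theorem \ref{thIff} shows that the doubling condition $\sup_ja_{2j}/a_j<\infty$ is also necessary for a bound that is uniform in $n$, $p$, $G$ and $Q$.

The upper bound comes from an approximate matrix S-lemma for two constraints $\|L_iXR_i\|\le1$ with invertible $L_i,R_i$ (Theorem \ref{thS}). It applies to quadratic forms bounded in absolute value, allows the terms $\|L_iXR_i\|_F^2$ in that bound, and has an absolute constant. Two is the largest number of constraints for which this is possible (Theorem \ref{thThree}).

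The two constraints are the boundary values of an analytic family on a strip, which brings in Hardy spaces. Our partition of the identity is a matrix version of a device from Bourgain's Grothendieck theorem for the disc algebra \cite{B}, and truncation by outer functions in that setting is due to Kisliakov \cite{K}. The closest published noncommutative result we know is the cotype~2 theorem of Gao, Huang, Xu and Zhu \cite{GHXZ} for Hardy and triangular quotients, which we do not use. For (QTRP) the denominator must be controlled along with the constraints. We achieve this with a slowed-down random walk, in the spirit of \cite{EN}, steered by resolvent barriers as in \cite{BSS}.

Section 2 proves the approximate matrix S-lemma and the bound for (QTRP). Section 3 shows that the gap is unbounded without the doubling condition or with a third constraint. Section 4 concludes.

\textbf{Notation.} We write $v(\cdot)$ for an optimal value and $\Sy^n$ for the real symmetric matrices of order $n$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $|Z|=(Z^*Z)^{1/2}$. For $w\succeq0$ let
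\[
\|Z\|_w^2=\|w^{1/2}Z\|_F^2+\|Zw^{1/2}\|_F^2 .
\]
The symbol $H^\infty$ denotes the bounded analytic matrix functions on the unit disc, identified with their boundary values. An integral without a differential is the mean over the unit circle, and $\|f\|_2^2=\int\|f\|_F^2$. Relations between functions on the circle hold almost everywhere.

\section{A bounded Lagrangian duality gap for (QTRP)}
This section first constructs a damping matrix that works for two constraints at once, and then uses it to round the semidefinite relaxation. We start from a classical factorization theorem.

\begin{lemma}[Wiener and Masani \cite{WM}]\label{lemWM}
Let $h$ be a bounded measurable matrix function on the circle with $h\succeq\tau I$ for some $\tau>0$. Then $h=f^*f$ for some $f$ with $f,f^{-1}\in H^\infty$.
\end{lemma}

\begin{lemma}\label{lemOuter}
Let $x\succeq0$ be a bounded measurable matrix function on the circle. There is $u\in H^\infty$ with $uu^*=(I+x)^{-1}$ such that
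\begin{gather}
\int(I-u)(I-u)^*\preceq\int x,\qquad \int(I-u)^*(I-u)\preceq\int x,\label{out1}\\
\|I-u\|_2^2\le\int\log\det(I+x).\label{out2}
\end{gather}
The same is true with $u^*u=(I+x)^{-1}$ in place of $uu^*=(I+x)^{-1}$.
\end{lemma}
\begin{proof}
Write $I+x=f^*f$ by Lemma \ref{lemWM}. After multiplying $f$ on the left by a constant unitary matrix, $f(0)\succ0$. Put $u=f^{-1}$. Since $\|u\|\le1$ and $\int u=u(0)$, both left-hand sides in (\ref{out1}) are at most $2(I-u(0))$. Moreover,
\[
u(0)^{-2}\preceq\int f^*f=I+\int x,\qquad -2\log\det u(0)=\int\log\det(I+x),
\]
where the equality holds because $\log|\det u|$ is bounded and harmonic. Now apply $2(1-t)\le-2\log t\le t^{-2}-1$ to the eigenvalues of $u(0)$. For the last statement, use $x^T$ and transpose the result. \qed
\end{proof}

\begin{lemma}[Analytic partition of the identity]\label{lemPart}
There is an absolute constant $C_1\ge1$ with the following property. Let $w\succeq0$ be a bounded measurable $N\times N$ matrix function with $\int\tr w\le1$, and let $k\ge1$ be an integer. Then there are a constant diagonal matrix $d\succ0$ of some order $N'$, and $r,c\in H^\infty$ of sizes $N\times N'$ and $N'\times N$, such that
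\begin{itemize}
\item[(a)] $\|r\|^2\le C_1k$ and $\|c\|^2\le C_1k$;
\item[(b)] $r^*wr\preceq C_1d$ and $cwc^*\preceq C_1d$;
\item[(c)] $\int\tr(rdr^*)\le C_1$;
\item[(d)] $\int\|I-rc\|_w^2\le C_12^{-k/2}$.
\end{itemize}
\end{lemma}
\begin{proof}
We replace $w$ by $w+I/N$, which only strengthens (b) and (d). Then $w\succ0$ and $\int\tr w\le2$. Put $d_s=2^s/N$ for $0\le s\le S$, where $S\ge1$ is so large that $w\preceq d_SI$. Define $\omega_s=\min\{1,d_s/w\}$ by functional calculus. Summing geometric series gives, for every $t>0$,
\begin{equation}\label{geo}
\sum_sd_s\log_+(t/d_s)\le3t,\qquad \sum_sd_s^{-1}\min\{1,d_s/t\}^2\le4/t .
\end{equation}

\textbf{Step 1: an exact partition.} For $s\ge1$, Lemma \ref{lemOuter} gives $u_s,v_s\in H^\infty$ with $u_su_s^*=v_s^*v_s=\omega_s^4$. Put $z_s=u_sv_s$ and $z_0=0$. Since $\omega_S=I$, we have $z_S=I$. By (\ref{out2}), $\|I-z_s\|_2^2\le16\int\tr\log_+(w/d_s)$ for $s\ge1$. Hence (\ref{geo}) yields
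\[
\sum_{s=0}^Sd_s\|I-z_s\|_2^2\le1+16\cdot3\cdot2=97 .
\]
Let $\theta_s=I-(I-z_s)^2=z_s(2I-z_s)$, and let $\phi_s=\theta_s-\theta_{s-1}$ for $s\ge1$. Then $\sum_s\phi_s=I$. Since $\tr|Z^2|\le\|Z\|_F^2$ and $d_s=2d_{s-1}$,
\begin{equation}\label{mass}
\sum_{s=1}^Sd_s\int\tr|\phi_s|\le3\cdot97 .
\end{equation}
Both $\theta_s\theta_s^*$ and $\theta_s^*\theta_s$ are at most $9\omega_s^4$, and $\omega_{s-1}^4\preceq\omega_s^4$. So $\phi_s\phi_s^*$ and $\phi_s^*\phi_s$ are at most $36\omega_s^4$. The square root is operator monotone, which gives $|\phi_s|,|\phi_s^*|\preceq6\omega_s^2$.

For $\tau>0$, factor $|\phi_s|+\tau I=c_s^*c_s$ by Lemma \ref{lemWM} and put $r_s=\phi_sc_s^{-1}\in H^\infty$. Then $r_sr_s^*=\phi_s(|\phi_s|+\tau I)^{-1}\phi_s^*\preceq|\phi_s^*|$. The functions $\omega_s$ are bounded below, so for small $\tau$ we obtain from (\ref{mass})
\begin{gather}
\sum_sr_sc_s=I,\qquad r_sr_s^*\preceq7\omega_s^2,\qquad c_s^*c_s\preceq7\omega_s^2,\label{rc1}\\
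\sum_sd_s\|r_s\|_2^2\le300,\qquad\sum_sd_s\|c_s\|_2^2\le300.\label{rc2}
\end{gather}
By (\ref{geo}) and (\ref{rc1}),
\begin{equation}\label{bessel}
\sum_sd_s^{-1}w^{1/2}r_sr_s^*w^{1/2}\preceq28I,\qquad \sum_sd_s^{-1}w^{1/2}c_s^*c_sw^{1/2}\preceq28I .
\end{equation}

\textbf{Step 2: removing the overlap of distant levels.} Put
\[
y_s=\sum_{t\ge s+k}2^{(t-s)/2}\,r_s^*r_tr_t^*r_s .
\]
For vectors $\xi_s$, expand $\|\sum_sr_s\xi_s\|^2$. The pairs with $|t-s|<k$ contribute at most $14k\sum_s\|\xi_s\|^2$. For $t\ge s+k$ we use
\[
2|\xi_t^*r_t^*r_s\xi_s|\le2^{-(t-s)/2}\|\xi_t\|^2+2^{(t-s)/2}\|r_t^*r_s\xi_s\|^2 .
\]
Since $\sum_{j\ge1}2^{-j/2}<3$, it follows that
\begin{equation}\label{overlap}
\Big\|\sum_sr_s\xi_s\Big\|^2\le17k\sum_s\xi_s^*(I+y_s)\xi_s .
\end{equation}
By (\ref{rc1}) and (\ref{rc2}),
\begin{equation}\label{small}
\sum_sd_s\int\tr y_s\le7\sum_td_t\|r_t\|_2^2\sum_{j\ge k}2^{-j/2}\le8400\cdot2^{-k/2}.
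\end{equation}
Define $y_s'$ in the same way from the functions $c_s^*$. Analyticity was not used in (\ref{overlap}) and (\ref{small}), so both hold for $c_s^*$ and $y_s'$ as well.

Lemma \ref{lemOuter} gives $\mu_s,\nu_s\in H^\infty$ with $\mu_s\mu_s^*=(I+y_s)^{-1}$ and $\nu_s^*\nu_s=(I+y_s')^{-1}$. Let $r$ be the block row $(r_s\mu_s)_s$, let $c$ be the block column $(\nu_sc_s)_s$, and let $d=\Diag(d_1I,\dots,d_SI)$. Then (a) follows from (\ref{overlap}). As $\mu_s$ and $\nu_s$ are contractions, (b) follows from (\ref{bessel}) and (c) from (\ref{rc2}). Finally $I-rc=\sum_sr_s(I-\mu_s\nu_s)c_s$, so (\ref{rc1}), (\ref{bessel}) and (\ref{out1}) give
\[
\int\|I-rc\|_w^2\le2\cdot28\cdot7\sum_sd_s\|I-\mu_s\nu_s\|_2^2\le784\sum_sd_s\int\tr(y_s+y_s').
\]
Together with (\ref{small}), this proves (d). \qed
\end{proof}

We now return to constant real matrices. Given invertible $D_1,D_2\in\R^{N\times N}$, write
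\[
H^{(i)}=D_iHD_i^T\quad(H\in\Sy^N),\qquad F_i=D_iFD_i^{-1}\quad(F\in\R^{N\times N}),
\]
so that $(FHF^T)^{(i)}=F_iH^{(i)}F_i^T$. We call $(w_1,w_2)$ a \emph{weight} if $w_1,w_2\in\Sy^N$ are positive semidefinite and $\tr w_1+\tr w_2\le1$.

\begin{lemma}[Damping matrix]\label{lemDamp}
For every $\epsilon>0$ there are $\lambda\ge1$ and $\Lambda\ge\lambda^2$, depending only on $\epsilon$, with the following property. For any $N$, $D_1,D_2$ and weight $(w_1,w_2)$, there is a weight $(\tilde w_1,\tilde w_2)$ such that every pair $x_1,x_2\succeq0$ in $\Sy^N$ admits $F\in\R^{N\times N}$ with
\begin{gather}
\|F_i\|\le\lambda,\qquad F_i^Tx_iF_i\preceq\Lambda I\qquad(i=1,2),\label{damp1}\\
\lambda^2\sum_i\|I-F_i\|_{w_i}^2\le\epsilon\Big(1+\sum_i\tr(\tilde w_ix_i)\Big).\label{damp2}
\end{gather}
\end{lemma}
\begin{proof}
Write $D_2D_1^{-1}=OP$ with $O$ orthogonal and $P\succ0$. Conjugating the data of index $2$ by $O$, we may assume $O=I$. Thus we look for $F_1$, and $F_2=PF_1P^{-1}$.

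Identify the disc conformally with the strip $0<{\rm Re}\,z<1$, sending $0$ to $1/2$. The mean over the circle becomes integration against $dt/(2\cosh\pi t)$ on the two lines $z_1(t)={\rm i}t$ and $z_2(t)=1+{\rm i}t$. Define
\[
w(z_i(t))=P^{{\rm i}t}w_iP^{-{\rm i}t},\qquad x(z_i(t))=P^{{\rm i}t}x_iP^{-{\rm i}t}.
\]
Take $r,c,d$ from Lemma \ref{lemPart} for $w$ and an integer $k$ to be chosen. Put $\tilde w=rdr^*/C_1$, and let $\tilde w_i$ be the entrywise real part of
\[
\int_\R P^{-{\rm i}t}\,\tilde w(z_i(t))\,P^{{\rm i}t}\frac{dt}{2\cosh\pi t}.
\]
By (c), $(\tilde w_1,\tilde w_2)$ is a weight. It does not depend on $x_1,x_2$, and $\int\tr(\tilde wx)=\sum_i\tr(\tilde w_ix_i)$.

Put $\eta=2^{-k/2}$. Take $u$ with $uu^*=(I+\eta r^*xr)^{-1}$ from Lemma \ref{lemOuter}, and let $\Psi=ruc$. By (a),
\begin{equation}\label{psi1}
\|\Psi\|\le C_1k,\qquad\|x^{1/2}\Psi\|^2\le C_1k/\eta .
\end{equation}
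By (a) and (b),
\[
\|r(I-u)c\|_w^2\le C_1^2k\,\tr\big(d\,[(I-u)(I-u)^*+(I-u)^*(I-u)]\big).
\]
By (\ref{out1}), the mean of the right-hand side is at most $2C_1^3k\eta\int\tr(\tilde wx)$. With (d) we get
\begin{equation}\label{psi2}
\int\|I-\Psi\|_w^2\le4C_1^3k\eta\Big(1+\int\tr(\tilde wx)\Big).
\end{equation}

Let $\varphi(z)=\pi^{-1/2}e^{(z-1/2)^2}$. Its integral with respect to $t={\rm Im}\,z$ equals $1$ on every vertical line. By Cauchy's theorem, the integral of $P^{-z}\Psi(z)P^z\varphi(z)$ is the same on all vertical lines in the strip, and by dominated convergence also on the two boundary lines. Therefore the matrices
\[
F_i=\int_\R P^{-{\rm i}t}\,\Psi(z_i(t))\,P^{{\rm i}t}\varphi(z_i(t))\,dt
\]
satisfy $F_2=PF_1P^{-1}$. The function $|\varphi(z_i(t))|=\pi^{-1/2}e^{1/4-t^2}$ has integral less than $\sqrt2$ and is at most $18/(2\cosh\pi t)$. Hence (\ref{psi1}) gives (\ref{damp1}) with $\lambda=2C_1k$ and $\Lambda=\lambda^2/\eta$. The Cauchy--Schwarz inequality gives
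\[
\sum_i\|I-F_i\|_{w_i}^2\le36\int\|I-\Psi\|_w^2 .
\]
Since $\lambda^2k\eta\to0$ as $k\to\infty$, (\ref{psi2}) implies (\ref{damp2}) for some $k$ depending only on $\epsilon$. Finally, replace $F_i$ by its entrywise real part. As $P$, $x_i$ and $w_i$ are real, this preserves $F_2=PF_1P^{-1}$ and increases none of $\|F_i\|$, $\|x_i^{1/2}F_i\|$ and $\|I-F_i\|_{w_i}$. \qed
\end{proof}

\begin{lemma}[Rounding]\label{lemWalk}
Let $\epsilon,\lambda,\Lambda$ be as in Lemma \ref{lemDamp} and put $\delta=1/(2\Lambda)$. Let $(w_1,w_2)$ be a weight, and let $K_1,\dots,K_J\in\Sy^N$ satisfy $\sum_j(K_j^{(i)})^2\preceq I$ for $i=1,2$. Then there are random matrices $H\in\Sy^N$ and $F\in\R^{N\times N}$, with finitely many values, such that
\begin{itemize}
\item[(a)] $\|H^{(i)}\|<1$ and $\|F_i\|\le\lambda$ for $i=1,2$;
\item[(b)] $\Ex f(H)=\delta^2\,\Ex\sum_jf(FK_jF^T)$ for every quadratic form $f$ on $\Sy^N$;
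\item[(c)] $\lambda^2\,\Ex\sum_i\|I-F_i\|_{w_i}^2\le14\epsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\varepsilon_{tj}$, $1\le t,j\le J$, be independent uniform signs, and put $S_t=J^{-1/2}\sum_j\varepsilon_{tj}K_j$. Then $\Ex(S_t^{(i)})^2\preceq I/J$, and $\|S_t^{(i)}\|\le1$ by the Cauchy--Schwarz inequality. Start from $H_0=0$. Given $H_{t-1}$ with $\|H_{t-1}^{(i)}\|<1$, take $F(t)$ from Lemma \ref{lemDamp} for
\[
x_i(t)=(I-H_{t-1}^{(i)})^{-2}+(I+H_{t-1}^{(i)})^{-2},
\]
and put $H_t=H_{t-1}+\delta F(t)S_tF(t)^T$.

Fix $i$ and a sign $\chi=\pm1$, and let $\mathcal R_t=(I-\chi H_t^{(i)})^{-1}$. To examine step $t$, abbreviate $\mathcal R=\mathcal R_{t-1}$, $S=S_t^{(i)}$, $V=F(t)_i$ and $U=\mathcal RV$. By (\ref{damp1}), $\|U\|^2\le\Lambda$ and $\|V^T\mathcal RV\|\le\lambda\sqrt\Lambda\le\Lambda$. So $Z=\chi\delta\,\mathcal R^{1/2}VSV^T\mathcal R^{1/2}$ has norm at most $1/2$, and
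\[
I-\chi H_t^{(i)}=\mathcal R^{-1/2}(I-Z)\mathcal R^{-1/2}\succ0 .
\]
Thus $\|H_t^{(i)}\|<1$, and the walk is well defined. Taking inverses gives
\[
\mathcal R_t=\mathcal R+\chi\delta\,USU^T+\rho_t,\qquad\rho_t=\mathcal R^{1/2}Z(I-Z)^{-1}Z\mathcal R^{1/2},
\]
where $0\preceq\rho_t\preceq2\delta^2\Lambda\,US^2U^T\preceq I/2$. Let $\Ex'$ denote expectation conditional on the earlier steps. Then
\[
\Ex'\rho_t\preceq\frac I{2J},\qquad\Ex'\rho_t^2\preceq\frac I{4J},\qquad\Ex'(\delta\,USU^T)^2\preceq\frac I{4J}.
\]
Hence the martingale differences $\zeta_t=\chi\delta\,USU^T+\rho_t-\Ex'\rho_t$ satisfy $\Ex\zeta_t^2\preceq I/J$, and $\|\mathcal R_t-\sum_{s\le t}\zeta_s\|\le3/2$. For every unit vector $\xi$ it follows that $(\Ex\|\mathcal R_t\xi\|^2)^{1/2}\le5/2$. Adding the bounds for the two signs, we get $\Ex x_i(t)\preceq13I$ for all $t$.

Put $H=H_J$ and $F=F(t)$, where $t$ is uniform on $\{1,\dots,J\}$ and independent of the signs. We have shown (a). Part (b) holds because the increments of $H_t$ are martingale differences and $S_t$ is independent of $F(t)$. Part (c) follows by taking expectations in (\ref{damp2}), since $(\tilde w_1,\tilde w_2)$ is not random. \qed
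\end{proof}

We can now prove the main tool of the paper.

\begin{theorem}[Approximate matrix S-lemma]\label{thS}
There is an absolute constant $C$ with the following property. For $i=1,2$, let $L_i\in\R^{n\times n}$ and $R_i\in\R^{p\times p}$ be invertible and let $\beta_i\ge0$. Write
\[
X_i=L_iXR_i,\qquad\ell(X)=\beta_1\|X_1\|_F^2+\beta_2\|X_2\|_F^2 .
\]
Let $\alpha>0$, and let $q$ be any quadratic form on $\R^{n\times p}$ such that
\begin{equation}\label{hyp}
X_1^TX_1\preceq I_p,\ \ X_2^TX_2\preceq I_p\quad\Longrightarrow\quad|q(X)|\le\alpha+\ell(X).
\end{equation}
Then there are $M_i,W_i\succeq0$ with $\sum_i(\tr M_i+\tr W_i)\le C\alpha$ such that, for all $X\in\R^{n\times p}$,
\begin{equation}\label{cert}
q(X)\le C\ell(X)+\sum_i\big(\tr(M_iX_i^TX_i)+\tr(W_iX_iX_i^T)\big).
\end{equation}
\end{theorem}
Conversely, such multipliers certify that $q(X)\le C(\alpha+\ell(X))$ under the two constraints.

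\begin{proof}
Put $N=n+p$, $D_i=\Diag(L_i,R_i^T)$ and
\[
\widehat X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad\text{so that}\qquad(\widehat X^{(i)})^2=\Diag(X_iX_i^T,X_i^TX_i).
\]
Call a finite family $(Y_j)$ in $\R^{n\times p}$ admissible if $\sum_j(\widehat Y_j^{(i)})^2\preceq I$ for $i=1,2$. Let
\[
\gamma=\max\Big\{\frac{|\sum_jq(Y_j)|}{\alpha+\sum_j\ell(Y_j)}:\ (Y_j)\text{ is admissible}\Big\}.
\]
All these sums are linear in the matrix $\sum_j\vc(Y_j)\vc(Y_j)^T$, which ranges over a compact set. So the maximum is attained. Maximizing $\sum_j(q-\gamma\ell)(Y_j)$ is a strictly feasible semidefinite program in this matrix, with value at most $\gamma\alpha$. Semidefinite duality therefore gives the conclusion with $\gamma$ in place of $C$.

\textbf{It remains to bound $\gamma$ by an absolute constant.} Assume $\gamma>0$. Apply the duality argument to both $q$ and $-q$, add the multipliers, and divide them by $\gamma$. We obtain block diagonal $V_1,V_2\succeq0$ with $\tr V_1+\tr V_2\le2\alpha$ and
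\[
|q(X)|\le\gamma\Big(\ell(X)+\sum_i\tr\big(V_i(\widehat X^{(i)})^2\big)\Big).
\]
For $H\in\Sy^N$, let $q(H)$ be the value of $q$ at the upper right block of $H$, and define a seminorm by
\[
\|H\|_\circ^2=\sum_i\tr\big((V_i+\beta_iI)(H^{(i)})^2\big).
\]
The block diagonal and off-diagonal parts of $H$ are orthogonal for this seminorm. Hence $|q(H)|\le\gamma\|H\|_\circ^2$, and by polarization
\begin{equation}\label{polar}
|q(K)-q(K-Z)|\le\gamma\big(2\|K\|_\circ\|Z\|_\circ+\|Z\|_\circ^2\big)\qquad(K,Z\in\Sy^N).
\end{equation}

Let $(Y_j)$ attain $\gamma$. Put $K_j=\widehat Y_j$ and $\Delta=\alpha+\sum_j\ell(Y_j)$. Then $\sum_j\|K_j\|_\circ^2\le2\Delta$, so the matrices
\[
w_i=\frac1{4\Delta}\Big(V_i+\sum_jK_j^{(i)}(V_i+\beta_iI)K_j^{(i)}\Big)
\]
form a weight. Take $H$ and $F$ from Lemma \ref{lemWalk} with $\epsilon=10^{-4}$, and put $Z_j=K_j-FK_jF^T$. Then
\[
Z_j^{(i)}=(I-F_i)K_j^{(i)}+F_iK_j^{(i)}(I-F_i)^T .
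\]
Using $\|F_i\|\le\lambda$ and $\sum_j(K_j^{(i)})^2\preceq I$, we get
\begin{align*}
\sum_j\|Z_j^{(i)}V_i^{1/2}\|_F^2&\le2\sum_j\|(I-F_i)K_j^{(i)}V_i^{1/2}\|_F^2+2\lambda^2\|V_i^{1/2}(I-F_i)\|_F^2,\\
\sum_j\|Z_j^{(i)}\|_F^2&\le4\lambda^2\sum_j\|(I-F_i)K_j^{(i)}\|_F^2 .
\end{align*}
By the definition of $w_i$ and Lemma \ref{lemWalk}(c),
\[
\Ex\sum_j\|Z_j\|_\circ^2\le16\Delta\lambda^2\,\Ex\sum_i\|I-F_i\|_{w_i}^2\le224\epsilon\Delta .
\]
Now Lemma \ref{lemWalk}(b), (\ref{polar}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{lower}
|\Ex q(H)|\ge\delta^2\gamma\Delta\big(1-2\sqrt{448\epsilon}-224\epsilon\big)\ge\delta^2\gamma\Delta/2 .
\end{equation}

On the other hand, the upper right block $X$ of $H$ satisfies $\|X_i\|\le\|H^{(i)}\|<1$. By Lemma \ref{lemWalk}(b) and $\delta\lambda^2\le1$,
\[
\Ex\,\ell(X)\le\frac12\sum_i\beta_i\Ex\|H^{(i)}\|_F^2\le\delta^2\lambda^4\sum_j\ell(Y_j)\le\sum_j\ell(Y_j).
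\]
So (\ref{hyp}) gives $|\Ex q(H)|\le\Delta$. Comparing with (\ref{lower}), we find $\gamma\le2/\delta^2$, which is an absolute constant. \qed
\end{proof}

Theorem \ref{thS} concerns inequality constraints. The next lemma passes from the Stiefel manifold to the unit ball, and it is the source of the factor $\kappa$ in (\ref{kappa}). We write $\ell_0(X)=\tr(GX^TAX)$.

\begin{lemma}\label{lemDil}
If $Y\in\R^{n\times p}$ and $\|Y\|\le1$, then
\[
q(Y)\le361\,v({\rm QTRP})\,(\kappa\sigma+\ell_0(Y)).
\]
\end{lemma}
\begin{proof}
After orthogonal changes of variables, $\ell_0(X)=\sum_{i,j}a_ig_jX_{ij}^2$. Let
\[
\mathcal S=\{X:\ X^TX=I_p,\ \ell_0(X)\le\kappa\sigma+\ell_0(Y)\}.
\]
Since $\sqrt q$ is a seminorm, it suffices to write $Y$ as a sum of at most $19$ elements of ${\rm conv}\,\mathcal S$. The set $\mathcal S$ is invariant under sign changes of rows and columns. Therefore ${\rm conv}\,\mathcal S$ is invariant under setting rows or columns to zero. Note also that a unit column $j$ supported in the first $\min\{2j,p\}$ rows contributes at most $a_{\min\{2j,p\}}g_j$ to $\ell_0$, and these bounds add up to $\kappa\sigma$.

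\textbf{The first three columns.} Let $y$ be column $j_0\le\min\{3,p\}$ of $Y$. It is a convex combination of two unit vectors that differ from it only in the first coordinate. Place either one in column $j_0$, where it contributes at most $\ell_0(Y)+a_1g_{j_0}$. Fill the other columns in increasing order. When we reach column $j$, at most $\min\{j,p-1\}$ columns have been placed. So we can choose a unit vector orthogonal to them and supported in the first $\min\{j+1,p\}$ rows. The result lies in $\mathcal S$. Hence column $j_0$ of $Y$, padded with zeros, lies in ${\rm conv}\,\mathcal S$.

\textbf{The other columns.} We split them into at most $16$ blocks $Y_{\mathcal I\mathcal J}$. Here $\mathcal I$ is a residue class modulo $4$ in $\{1,\dots,n\}$, and $\mathcal J=\{j_1<j_2<\cdots\}$ is a residue class modulo $4$ in $\{4,\dots,p\}$. Let $i_1<i_2<\cdots$ be the other residue class with the parity of $\mathcal I$. Then $i_l\le4l\le j_l$. Write $I-Y_{\mathcal I\mathcal J}^TY_{\mathcal I\mathcal J}=U^TU$ with $U$ upper triangular. In the columns $\mathcal J$, place $Y_{\mathcal I\mathcal J}$ in the rows $\mathcal I$, place $U$ in the rows $i_1,i_2,\dots$, and put zeros elsewhere. These columns are orthonormal and contribute at most $\ell_0(Y)+\sum_{j\in\mathcal J}a_jg_j$.

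For $j\notin\mathcal J$ with $2j<p$, take as column $j$ whichever of the coordinate vectors $e_{2j-1},e_{2j}$ has the parity opposite to $\mathcal I$. Fill the remaining columns one at a time with unit vectors that are supported in the first $p$ rows and orthogonal to the columns already placed. The result lies in $\mathcal S$. Hence $Y_{\mathcal I\mathcal J}$, padded with zeros, lies in ${\rm conv}\,\mathcal S$. \qed
\end{proof}

We also need the exact matrix S-lemma for a single Kronecker product.

\begin{lemma}[{\cite[Theorem 1]{YX}}]\label{lemYX}
Let $G\in\Sy^p$ and $B\in\Sy^n$. If $\tr(GX^TBX)\ge0$ whenever $X^TX=I_p$, then there are $M\in\Sy^p$ and $W\succeq0$ with $G\otimes B+M\otimes I_n+I_p\otimes W\succeq0$ and $\tr M+\tr W\le0$.
\end{lemma}

\begin{theorem}\label{thGap}
There is an absolute constant $C_0$ such that, for all $n\ge p$, all $A,G\succ0$ and all $Q\succeq0$,
\[
v({\rm QTRP})\le v({\rm D})\le C_0\,\kappa\,v({\rm QTRP}),
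\]
where $\kappa$ is given by {\rm(\ref{kappa})}.
\end{theorem}
\begin{proof}
The first inequality is weak duality. Write $v=v({\rm QTRP})$. If $v=0$, then $q=0$ by Lemma \ref{lemDil}, and $v({\rm D})=0$. Otherwise Lemma \ref{lemDil} shows that (\ref{hyp}) holds with
\begin{gather*}
L_1=I_n,\qquad R_1=I_p,\qquad\beta_1=0,\\
L_2=(\kappa\sigma)^{-1/2}A^{1/2},\qquad R_2=G^{1/2},\qquad\alpha=\beta_2=361v\kappa\sigma .
\end{gather*}
Put $t=361Cv$. The terms of (\ref{cert}) containing $M_2$ and $W_2$ add up to at most $C\alpha\|X_2\|_F^2=t\ell_0(X)$. Therefore
\begin{equation}\label{c1}
2t\,G\otimes A-Q+M_1\otimes I_n+I_p\otimes W_1\succeq0,\qquad\tr M_1+\tr W_1\le t\kappa\sigma .
\end{equation}
By von Neumann's trace inequality, $\ell_0\ge\sigma$ on the Stiefel manifold. Apply Lemma \ref{lemYX} to $B=A-(\sigma/\tr G)I_n$, and put $M_0=M-(\sigma/\tr G)G$ and $W_0=W$. This gives
\begin{equation}\label{c2}
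G\otimes A+M_0\otimes I_n+I_p\otimes W_0\succeq0,\qquad\tr M_0+\tr W_0\le-\sigma .
\end{equation}
Adding $t\kappa$ times (\ref{c2}) to (\ref{c1}) produces a feasible point of (D) with $\mu=(2+\kappa)t$. Since $\kappa\ge1$, we may take $C_0=1083C$. \qed
\end{proof}

In particular, for $G_2,B\succeq0$ one semidefinite program determines the maximum of $\tr(G_2X^TBX)/\tr(GX^TAX)$ within the factor $C_0\kappa$. No relation between $G$ and $G_2$ is required.

\section{Unbounded Lagrangian duality gaps}
This section examines the hypotheses of Theorems \ref{thS} and \ref{thGap}. Suppose that $K_j\in\R^{n\times p}$ satisfy $\sum_jK_j^TK_j=I_p$ and $\sum_jK_jK_j^T\preceq I_n$. Evaluating the matrix inequality of (D) at each $\vc(K_j)$ and summing gives
\begin{equation}\label{weak}
v({\rm D})\ge\frac{\sum_jq(K_j)}{\sum_j\ell_0(K_j)} .
\end{equation}
We first observe that both techniques behind (D) are needed even for a bounded gap.

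\begin{example}
Let $A=I_n$, $G=I_p$ and $q(X)=\|X^Te_1\|^2$. Then $\kappa=1$ and $v({\rm QTRP})=1/p$. Dropping the redundant constraint means fixing $W=0$. In that case (\ref{weak}) needs only $\sum_jK_j^TK_j=I_p$, and $K_j=e_1e_j^T$ shows that the dual value is at least $1$. If we keep the redundant constraint but do not scale, the dual value is $1$ by \cite[Theorem 5]{YX}. In both cases the ratio is at least $p$.
\end{example}

\subsection{An unbounded gap for (QTRP) without the doubling condition}
Here we show that fast growth of the eigenvalues of $A$ forces a large gap for suitable $G$ and $Q$.

\begin{lemma}\label{lemLow}
Let $m,b$ be integers with $1\le b\le m/2$. Put $n=p=2m+1$ and $k=m+1+b$, and let $A=\Diag(a_1,\dots,a_n)$ with $0<a_1\le\cdots\le a_n$. Then there are $G\succ0$ and $Q\succeq0$ for which
\[
\frac{v({\rm QTRP})}{v({\rm D})}\le\frac{24b}m+\frac{6m}b\cdot\frac{a_k}{a_{k+b}} .
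\]
\end{lemma}
\begin{proof}
Let $\mathcal I=\{2,\dots,m+1\}$, $\mathcal I'=\mathcal I\cup\{1\}$ and $\mathcal J=\{m+2,\dots,n\}$. Take
\[
G=\Diag\Big(\frac{ma_k}{a_1},\ I_m,\ \frac{a_k}{a_n}I_m\Big),\qquad q(X)=(\tr X_{\mathcal I\mathcal J})^2 .
\]
Let $X$ be orthogonal. The blocks $X_{\mathcal I'\mathcal J}$ and $X_{\mathcal J\mathcal I'}$ have the same singular values $1\ge s_1\ge\cdots\ge s_m$, because the $s_i^2$ are the eigenvalues of both $I-X_{\mathcal J\mathcal J}^TX_{\mathcal J\mathcal J}$ and $I-X_{\mathcal J\mathcal J}X_{\mathcal J\mathcal J}^T$. Hence
\[
q(X)\le\Big(\sum_is_i\Big)^2\le8b^2+2m\sum_{i\ge2b}s_i^2 .
\]
The first column alone gives $\ell_0(X)\ge ma_k$. Only $2b-1$ rows of $X_{\mathcal J\mathcal I'}$ have index less than $k+b$, and $G_{jj}\ge1$ for $j\in\mathcal I'$. So the Eckart--Young theorem gives $\ell_0(X)\ge a_{k+b}\sum_{i\ge2b}s_i^2$. Therefore
\[
v({\rm QTRP})\le\frac{8b^2}{ma_k}+\frac{2m}{a_{k+b}} .
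\]

For the dual, take $K_0=\sqrt{b/m}\sum_{i\in\mathcal I}e_ie_{i+m}^T$ together with the matrices $\sqrt{z_{ij}}\,e_ie_j^T$, where
\[
z_{ij}=\begin{cases}
1,&i=j=1,\\
1-b/m,&i=j\in\mathcal I,\\
1/m,&j\in\mathcal I,\ m+2\le i\le k,\\
1/m,&j\in\mathcal J,\ k<i\le n,\\
0,&\text{otherwise}.
\end{cases}
\]
This family satisfies $\sum K^TK=\sum KK^T=I_n$. Each of the column groups $\{1\}$, $\mathcal I$ and $\mathcal J$ contributes at most $ma_k$ to the denominator in (\ref{weak}). Since $q(K_0)=bm$, we get $v({\rm D})\ge b/(3a_k)$. Dividing the two bounds proves the lemma. \qed
\end{proof}

\begin{theorem}\label{thIff}
For a sequence $0<a_1\le a_2\le\cdots$, statements {\rm(i)} and {\rm(ii)} are equivalent.
\begin{itemize}
\item[(i)] There is $\Gamma<\infty$ such that $v({\rm D})\le\Gamma\,v({\rm QTRP})$ for $A=\Diag(a_1,\dots,a_n)$ and all $n\ge p$, $G\succ0$ and $Q\succeq0$.
\item[(ii)] $\sup_ka_{2k}/a_k<\infty$.
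\end{itemize}
\end{theorem}
\begin{proof}
Theorem \ref{thGap} and (\ref{kappa}) show that (ii) implies (i). Now assume (i), with $\Gamma\ge1$. For $k\ge100\Gamma$, put $b=\lfloor k/(100\Gamma)\rfloor$ and $m=k-1-b$. Then $b\ge k/(200\Gamma)$, $m\ge k/2$ and $1\le b\le m/2$. Lemma \ref{lemLow} gives
\[
\frac1\Gamma\le\frac{0.48}\Gamma+1200\,\Gamma\frac{a_k}{a_{k+b}},
\]
so $a_{k+b}\le2400\,\Gamma^2a_k$. Applying this estimate $\lceil200\Gamma\rceil$ times in succession leads from $k$ to an index of at least $2k$. Thus $a_{2k}/a_k$ is bounded for $k\ge100\Gamma$, and (ii) follows. \qed
\end{proof}

\begin{remark}\label{remSqrt}
In Lemma \ref{lemLow}, take $b=1$, $a_1=\cdots=a_k=1$ and $a_{k+1}=\cdots=a_n=m^2$. Then $\kappa\le m^2$ and $v({\rm D})/v({\rm QTRP})\ge m/30$. So $\kappa$ cannot be replaced in Theorem \ref{thGap} by $\kappa^s$ for any $s<1/2$.
\end{remark}

\subsection{An example with three constraints and a logarithmic gap}
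For a fixed number of constraints $\|L_iXR_i\|\le1$ and $\ell=0$, the analogue of Theorem \ref{thS} is known to hold with $C=O(\log(n+p))$ \cite{JN}. We show that this order is needed already for three constraints.

\begin{theorem}\label{thThree}
Let $k\ge1$ and $n=p=k8^k$. There are invertible $L_i,R_i$, $i=1,2,3$, and a convex quadratic form $q$ with the following properties, where $X_i=L_iXR_i$. First, $q(X)\le5$ whenever $\|X_i\|\le1$ for $i=1,2,3$. Second, if $M_i,W_i\succeq0$ and
\begin{equation}\label{cert3}
q(X)\le\sum_{i=1}^3\big(\tr(M_iX_i^TX_i)+\tr(W_iX_iX_i^T)\big)\qquad\text{for all }X,
\end{equation}
then $\sum_i(\tr M_i+\tr W_i)\ge k/2$.
\end{theorem}
\begin{proof}
Put $h=8^k$. The unit sphere of $\R^k$ has a $1/2$-net with at most $5^k$ points. List it, with repetitions, as $\theta_1,\dots,\theta_h$, and let $E_l=\Diag((\theta_1)_l,\dots,(\theta_h)_l)$. Then
\[
\sum_{l=1}^kE_l^2=I_h,\qquad\Big\|\sum_{l=1}^ky_lE_l\Big\|\ge\frac{\|y\|}2\qquad(y\in\R^k).
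\]
Let $f_1,\dots,f_h$ be an orthonormal basis of $\R^h$ with entries $\pm h^{-1/2}$. Index the coordinates of $\R^n$ by the pairs $(b,l)$ with $b\le h$ and $l\le k$. Let $U,V\in\R^{h\times n}$ have $(b,l)$-th columns $E_lf_b$ and $f_b$, respectively. Define
\[
y_l(X)=\frac1h\sum_bX_{(b,l),(b,l)},\qquad q(X)=\sum_ly_l(X)^2 .
\]
If $X$ is diagonal, the diagonal part of $UXV^T$ is $\sum_ly_l(X)E_l$. Hence $q(X)\le4\|UXV^T\|^2$ for diagonal $X$.

For $t>1$, put $\Theta=\Diag(t,t^2,\dots,t^n)$ and
\begin{gather*}
L_1=R_2=\Theta,\qquad R_1=L_2=\Theta^{-1},\\
L_3=(U^TU+I/t)^{1/2},\qquad R_3=(V^TV+I/t)^{1/2}.
\end{gather*}
The first two constraints imply $|X_{ij}|\le t^{-|i-j|}$, and the third implies $\|UXV^T\|\le1$. By compactness, $q\le5$ on the feasible set for all large $t$.

Let $K_l$ be the diagonal projection onto the coordinates $(b,l)$, $b\le h$. Then $q(K_l)=1$, $\sum_lK_l^2=I_n$ and $UK_lV^T=E_l$. Consider the matrices
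\[
\sum_l(L_iK_lR_i)^T(L_iK_lR_i)\qquad\text{and}\qquad\sum_l(L_iK_lR_i)(L_iK_lR_i)^T .
\]
For $i=1,2$ they equal $I_n$. For $i=3$ their norms tend to $\|\sum_lE_l^2\|=1$ as $t\to\infty$, so they are at most $2$ for large $t$. Summing (\ref{cert3}) over $X=K_1,\dots,K_k$ gives $k\le2\sum_i(\tr M_i+\tr W_i)$. \qed
\end{proof}

\section{Conclusion}
We have bounded the duality gap of (QTRP) for every convex quadratic numerator. After scaling and adding the redundant constraint, the dual value is within the factor $C_0\kappa$ of the optimum. For a fixed sequence of eigenvalues of $A$, a bound that is uniform in the dimensions, the weight $G$ and the numerator exists exactly when the sequence is doubling. The approximate matrix S-lemma behind this result has an absolute constant for two weighted spectral norm constraints, and no such constant exists for three.

Some questions remain. Our constants are large, and we have not tried to optimize them. The best power of $\kappa$ in Theorem \ref{thGap} lies between $1/2$ and $1$ by Remark \ref{remSqrt}. Finally, our results compare optimal values. Each damping matrix in Lemma \ref{lemWalk} can be found by minimizing the left-hand side of (\ref{damp2}) under the convex constraints (\ref{damp1}), but we have not analyzed the running time of the resulting rounding method.

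\end{document}
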